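\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{geometry}
\usepackage{dsfont}
\usepackage{times}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cav}{\operatorname{cav}}

\title{Maximal Spread of Two Coherent Opinions:\\ Exact Moments for Every Prior and Every Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Let $X$ and $Y$ be conditional probabilities of one event $A$, given two arbitrary $\sigma$-fields. We find the largest possible value of $\E|X-Y|^{\alpha}$ for every exponent $\alpha>0$ and every prescribed prior $\Prob(A)=p$, which answers a question of Burdzy and Pitman. Earlier solutions treat $p=\frac12$ (equivalently, an unrestricted prior) or $\alpha\in\{1,2\}$. The maximum is always attained by a mixture of at most two models with at most three atoms each. Its value is given in closed form for $\alpha\ge 2.2575\ldots$, through a single tangent line for $1<\alpha<2.2575\ldots$, and as the maximum of an explicit concave function of one variable for $\alpha<1$.
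\end{abstract}

\section{Introduction}
\subsection{Background and contributions}

Two experts agree on the probability of an event, and then each of them consults a private source. How far apart can their forecasts end up, and how does this depend on the probability they started from? In the model of \cite{DDM}, the forecasts are
$$X=\Prob(A|\mathcal G),\qquad Y=\Prob(A|\mathcal H),$$
where $A$ is an event in a probability space $(\Omega,\mathcal F,\Prob)$ and $\mathcal G,\mathcal H\subset\mathcal F$ are $\sigma$-fields. Such a pair is called coherent. We write $(X,Y)\in\mathcal C(p)$ when the prior $\Prob(A)$ equals $p$, and we study
$$M_\alpha(p)=\sup_{(X,Y)\in\mathcal C(p)}\E|X-Y|^\alpha,\qquad \alpha>0,\quad p\in[0,1].$$
The space, the event and both $\sigma$-fields are free to vary. The evaluation of $M_\alpha(p)$ is among the open problems of \textit{Burdzy} and \textit{Pitman} \cite[Section 5]{BP}, as an instance of a general question from \cite{DP}. Throughout the paper $q=1-p$.

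Passing to $A^c$ shows that $M_\alpha(p)=M_\alpha(q)$. Two models can also be \emph{mixed}: take the disjoint union of the spaces, with any weights, and tell both experts which component was drawn. Hence $M_\alpha$ is concave, and $M_\alpha(\frac12)$ is the supremum over all coherent pairs.

The identity $M_1(p)=2pq$ is deduced in \cite{BP} from the maximal inequality of \cite{DP}. A Hilbert space argument, found by \textit{Cichomski} \cite{C} and independently by \textit{Arieli}, \textit{Babichenko}, \textit{Sandomirskiy} and \textit{Tamuz} \cite{ABST}, gives the next result.

\begin{theo}[\cite{C,ABST}]\label{old1}
We have $M_2(p)=pq$ for all $p$, and $M_\alpha(\frac12)=2^{-\alpha}$ for $0<\alpha\le2$.
\end{theo}

\noindent To describe later progress, put
$$F(p)=pq^\alpha+qp^\alpha,\qquad D(p)=p\Big(\frac{2q}{1+q}\Big)^{\alpha},\qquad p_*=\frac{\alpha+3-\sqrt{\alpha^2+6\alpha+1}}{2}.$$
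The value $F(p)$ is obtained when one expert knows everything and the other knows nothing. The value $D(p)$ comes from the two-petal daisy of \textit{Dubins} and \textit{Pitman} (see \cite{BP}), and $p_*$ is the maximiser of $D$. Let $\alpha_0=2.2575\ldots$ be the unique $\alpha>2$ for which $D(p_*)=2^{-\alpha}$. The formula $M_\alpha(\frac12)=2^{-\alpha}$ was extended to $\alpha\le\alpha_0$ in \cite{ABS}, and it was shown in \cite{CO} that $\alpha M_\alpha(\frac12)\to2/e$ as $\alpha\to\infty$. \textit{Kravchenko} then completed the symmetric case.

\begin{theo}[{\cite[Theorem 1.3]{K}}]\label{old2}
We have $M_\alpha(\frac12)=2^{-\alpha}$ for $0<\alpha\le\alpha_0$, and $M_\alpha(\frac12)=D(p_*)$ for $\alpha\ge\alpha_0$.
\end{theo}

\noindent By concavity, this also gives $M_\alpha(p)$ when $\alpha\ge\alpha_0$ and $p_*\le p\le1-p_*$. We know of no other evaluation with $p\in(0,\frac12)$ and $\alpha\notin\{1,2\}$. Our main result covers all pairs $(\alpha,p)$. It involves one more function: $T(0)=0$ and, for $0<p\le1$,
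\begin{equation}\label{T}
T(p)=\max_{0\le\theta\le q/2}\Bigg\{\theta\Big(\frac{p}{p+\theta}\Big)^\alpha+(q-\theta)\Big(\frac{p}{1-\theta}\Big)^\alpha+p\Big(\frac{p}{p+\theta}-\frac{p}{1-\theta}\Big)^\alpha\Bigg\}.
\end{equation}

\begin{theo}\label{main}
Let $0<p\le\frac12$. The number $M_\alpha(p)=M_\alpha(1-p)$ is given as follows.
\begin{enumerate}
\item[(a)] If $0<\alpha<1$, then $M_\alpha(p)=T(p)$, and the expression maximised in \eqref{T} is concave in $\theta$. Moreover, $M_\alpha(p)=F(p)$ if and only if $p\ge p_\alpha$, where $p_\alpha$ is the unique root in $(0,\frac12)$ of
$$\alpha q^{\alpha-1}(1+p^2)+\alpha p^{\alpha+1}+(1-\alpha)p^\alpha=1.$$
\item[(b)] If $\alpha\in\{1,2\}$, then $M_\alpha(p)=F(p)$. If $1<\alpha<2$, then
$$M_\alpha(p)=\begin{cases}p\,F(p_\alpha)/p_\alpha&\text{for } p\le p_\alpha,\\ F(p)&\text{for } p\ge p_\alpha,\end{cases}$$
where $p_\alpha$ is the unique root in $(0,\frac12)$ of $\alpha q\big(1-(p/q)^{2-\alpha}\big)=1$.
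\item[(c)] If $2<\alpha<\alpha_0$, then
$$M_\alpha(p)=\begin{cases}D(p)&\text{for } p\le p_1,\\ D(p_1)+D'(p_1)(p-p_1)&\text{for } p_1\le p\le p_2,\\ F(p)&\text{for } p\ge p_2,\end{cases}$$
where $(p_1,p_2)$ is the unique pair with $0<p_1<p_2<\frac12$, $p_1<p_*$ and
$$D'(p_1)=F'(p_2)=\frac{F(p_2)-D(p_1)}{p_2-p_1}.$$
\item[(d)] If $\alpha\ge\alpha_0$, then $M_\alpha(p)=D(\min\{p,p_*\})$.
\end{enumerate}
In each case the supremum is attained by a mixture of at most two three-atom models, in the sense of Definition \ref{three} below.
\end{theo}

\noindent In particular, informing one expert fully and the other not at all is optimal for every prior only when $\alpha=1$ or $\alpha=2$. The main step towards Theorem \ref{main} is the following reduction, in which $\cav$ denotes the least concave majorant on $[0,1]$.

\begin{theo}\label{reduction}
For every $\alpha>0$ we have $M_\alpha=\cav\max\{T(\cdot),\,T(1-\cdot)\}$.
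\end{theo}

\noindent No such reduction holds for general objectives. Extreme coherent laws can have arbitrarily large supports \cite{ABST}, and so can the maximisers of quadratic objectives \cite{K}.

Our upper bounds use the linear programming duality of \cite{ABS} and \cite{K}. The idea of making the dual constraint tight when one expert knows the outcome, and continuing the multiplier by a simple formula elsewhere, is used in \cite{K}. The form of Lemma \ref{dual} was suggested by the description of finitely supported extreme laws as paths in \cite{CO}. The new feature is that we build a dual solution from \emph{any} linear bound valid for three-atom models, without knowing the optimiser. This is done in Section 2. The remaining problem has two real variables and is solved in Section 3.

\subsection{Three-atom models}

\begin{defi}\label{three}
A three-atom model consists of a partition $E_1,E_2,E_3$ of $\Omega$ with probabilities $z_1\ge0$, $z_2>0$, $z_3\ge0$, the $\sigma$-fields $\mathcal G=\sigma(E_1\cup E_2)$ and $\mathcal H=\sigma(E_2\cup E_3)$, and one of the events $A=E_2$ or $A=E_2^c$.
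\end{defi}

\noindent We use the coordinates
\begin{equation}\label{coord}
u=\frac{z_1}{z_2},\qquad v=\frac{z_3}{z_2},\qquad s=\frac1{1+u},\qquad t=\frac1{1+v}.
\end{equation}
For either choice of $A$, the variable $|X-Y|$ equals $s$, $|t-s|$, $t$ on $E_1,E_2,E_3$ respectively. Hence
$$\E|X-Y|^\alpha=z_2\,\Phi(u,v),\qquad\text{where}\quad \Phi(u,v)=us^\alpha+vt^\alpha+|t-s|^\alpha .$$
Taking $z_2=p$ and $z_3=\theta\le z_1$, we see that
\begin{equation}\label{TPhi}
T(p)=p\cdot\max\{\Phi(u,v):\ u\ge v\ge0,\ u+v=q/p\}.
\end{equation}
So, among three-atom models with prior $p$, the best value is $T(p)$ if $A=E_2$, and $T(1-p)$ if $A=E_2^c$. In \eqref{TPhi}, the choice $v=0$ gives $F(p)$, and the choice $u=v$ (the daisy) gives $D(1-p)$.

\section{Reduction to three-atom models}

This section is devoted to Theorem \ref{reduction}. The index $i$ always ranges over $\{0,1\}$, and we write $j=1-i$ and $z_+=\max\{z,0\}$. Here and later, $\beta=\alpha-1$.

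\subsection{Reformulation of the problem}

\begin{defi}
A pair of positive numbers $(\lambda_0,\lambda_1)$ is admissible if the affine function $\ell(p)=\lambda_1p+\lambda_0q$ satisfies $\ell(p)\ge\max\{T(p),T(1-p)\}$ on $[0,1]$.
\end{defi}

\noindent Fix an admissible pair. Our goal is the inequality $M_\alpha\le\ell$. Set
$$\omega_i(y)=\frac{y^\alpha-\lambda_i}{y}\quad(y>0),\qquad h_i(x)=x\,\omega_j(1-x)\quad(0\le x<1).$$
Admissibility says that $\Phi(u,v)-\lambda_j(u+v)\le\lambda_i$ for all $u,v\ge0$. With $x=1-s$ and $y=1-t$, this becomes
\begin{equation}\label{adm}
|y-x|^\alpha+h_i(x)+h_i(y)\le\lambda_i\qquad\text{for } x,y\in[0,1).
\end{equation}
The cases $x=y$, $x=0$ and $(x,y)=(0,\frac12)$ give, for $y\in(0,1)$,
\begin{equation}\label{adm2}
h_i(y)\le\frac{\lambda_i}2,\qquad \omega_i(y)+\omega_j(1-y)\le0,\qquad \lambda_0+\lambda_1\ge2^{1-\alpha}.
\end{equation}
In the next lemma, $x$ and $y$ stand for the smaller and the larger of the errors $|\one_A-X|$ and $|\one_A-Y|$, and $i$ stands for the value of $\one_A$.

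\begin{lemma}\label{dual}
Let $w_0,w_1:(0,1)\to\mathbb R$ be Borel functions, bounded from above. Put $\eta_i(0)=0$ and $\eta_i(x)=x\,w_j(1-x)$ for $0<x<1$. Assume that
\begin{equation}\label{A}
w_0(x)+w_1(1-x)\le0\qquad\text{for } 0<x<1,
\end{equation}
\begin{equation}\label{B}
(y-x)^\alpha+\eta_i(x)-\lambda_i\le y\,w_i(y)\qquad\text{for } 0<y<1,\ \ 0\le x\le y,\ \ i=0,1.
\end{equation}
Then $M_\alpha\le\ell$.
\end{lemma}

\noindent\textit{Proof}: Define bounded Borel functions on $[0,1]$ by $g_i(0)=g_i(1)=0$ and
$$g_i(x)=\min\{w_j(1-x)_+,\ -w_i(x)\}\qquad\text{for } 0<x<1.$$
Write $a=w_1(1-x)$ and $b=w_0(x)$. The sum $g_0(x)+g_1(1-x)$ is one of the numbers $a_++b_+$, $a_+-a$, $b_+-b$, $-a-b$. By \eqref{A} it is therefore nonnegative. Next,
\begin{equation}\label{point}
(y-x)^\alpha+xg_i(x)+yg_i(y)\le\lambda_i\qquad\text{for } 0\le x\le y<1.
\end{equation}
This is trivial for $y=0$. For $y>0$, the left side is at most $(y-x)^\alpha+\eta_i(x)_+-yw_i(y)$. If $\eta_i(x)\ge0$ we apply \eqref{B}. Otherwise we use $(y-x)^\alpha\le y^\alpha$ and apply \eqref{B} with $0$ in place of $x$.

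Now take $(X,Y)\in\mathcal C(p)$. Almost surely $X,Y>0$ on $A$ and $X,Y<1$ on $A^c$. We apply \eqref{point} with $i=1$ to $1-X,1-Y$ on $A$, and with $i=0$ to $X,Y$ on $A^c$. This gives
$$\E|X-Y|^\alpha+I(X)+I(Y)\le\ell(p),$$
where
$$I(X)=\E\big[\one_A(1-X)g_1(1-X)+\one_{A^c}Xg_0(X)\big].$$
Conditioning on $\mathcal G$, we get $I(X)=\E\big[X(1-X)\big(g_1(1-X)+g_0(X)\big)\big]\ge0$. In the same way $I(Y)\ge0$. \ \ $\square$

\subsection{Exponents $\alpha<1$}

\begin{prop}\label{small}
If $0<\alpha<1$, then $M_\alpha\le\ell$ for every admissible pair.
\end{prop}

\noindent\textit{Proof}: By the symmetry $p\leftrightarrow q$, we may assume that $\lambda_1\ge\lambda_0$. Take
$$w_0(y)=\omega_0(y),\qquad w_1(y)=\min\{\alpha,\,-\omega_0(1-y)\}.$$
Both functions are bounded from above, since $\lambda_0>0$, and \eqref{A} is clear. The derivative of $z^\alpha$ is at least $\alpha$ on $(0,1]$, so
$$(y-x)^\alpha+\eta_0(x)\le(y-x)^\alpha+\alpha x\le y^\alpha .$$
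This is \eqref{B} for $i=0$.

For $i=1$ we have $\eta_1=h_1$ and $yw_1(y)=\min\{\alpha y,-h_1(y)\}$. In view of \eqref{adm}, it remains to show that $(y-x)^\alpha+h_1(x)-\lambda_1\le\alpha y$. Since $(y-x)^\alpha\le1-\alpha+\alpha(y-x)$, it is enough to check that
\begin{equation}\label{h1}
h_1(x)\le\alpha x+\gamma,\qquad\text{where}\quad\gamma=\lambda_1-(1-\alpha).
\end{equation}
From \eqref{adm2} and $2^{-\alpha}\ge1-\alpha$ we get $\gamma\ge0$ and $\lambda_0\ge1-\alpha-\gamma$. For $x\le\frac12$, it follows that
$$h_1(x)\le\frac{x}{1-x}\,(1-\alpha x-\lambda_0)\le\alpha x+\frac{\gamma x}{1-x}\le\alpha x+\gamma .$$
For $x\ge\frac12$, inequality \eqref{adm} with $y=0$ gives $h_1(x)\le\lambda_1-2^{-\alpha}\le\gamma$. So \eqref{h1} holds, and Lemma \ref{dual} applies. \ \ $\square$

\subsection{Exponents $\alpha\ge1$}

We first record three elementary facts.

\begin{lemma}\label{elem}
For $a\ge2$ we have
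$$\text{(i)}\ \ \Big(1+\frac2a\Big)^{a-1}\le a,\qquad\qquad \text{(ii)}\ \ \Big(1+\frac1a\Big)^a\le\frac{3a+4}{a+2}.$$
(iii) For $\alpha\ge2$, the function $D(p)/(pq)$ is decreasing on $(0,1)$.
\end{lemma}

\noindent\textit{Proof}: The function $f(z)=\log\frac{1+z}{1-z}$ is convex on $[0,1)$ and $f(0)=0$. Hence $(a-1)f(\frac1{a+1})\le f(\frac{a-1}{a+1})$, which is (i). Both sides of (ii) increase with $a$. On the intervals $[2,4]$, $[4,6]$ and $[6,\infty)$ it thus follows from $(\frac54)^4<\frac52$, $(\frac76)^6<\frac83$ and $e<\frac{11}4$. Finally, $D(p)/(pq)=2^\alpha q^{\alpha-1}(1+q)^{-\alpha}$, and this increases with $q$ as long as $q\le\alpha-1$. \ \ $\square$

\medskip\noindent Let $\alpha\ge1$. We introduce the thresholds
$$\sigma_i=\begin{cases}\frac12&\text{if } 1\le\alpha\le2,\\[2pt] \big((1-\lambda_j)_+/\alpha\big)^{1/\beta}&\text{if } \alpha>2,\end{cases}\qquad\quad \tau_i=\max\Big\{\sigma_i,\ \Big(\frac{\lambda_i}2\Big)^{1/\alpha}\Big\}>0,$$
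together with
$$c_i=\tau_i^\beta-\frac{\lambda_i}{2\tau_i},\qquad L_i(y)=c_i-\frac{\lambda_i}{2y}\quad(y>0).$$
Note that $c_i\ge0$, and that $c_i=0$ unless $\tau_i=\sigma_i$. The function $L_i$ is increasing and $L_i(\tau_i)=\omega_i(\tau_i)$.

\begin{lemma}\label{far}
If $y\ge\tau_i$, $0\le x\le y$ and $x<1$, then $(y-x)^\alpha+h_i(x)\le y^\alpha$. Moreover, $\omega_j(\tau_j)\le\tau_i^\beta$.
\end{lemma}

\noindent\textit{Proof}: Let $1\le\alpha\le2$. We have $h_i(x)\le x(1-x)^\beta$ and $y\ge\frac12$. By concavity of $z^\beta$,
$$(y-x)(y-x)^\beta+x(1-x)^\beta\le y\Big(\frac{(y-x)^2+x(1-x)}{y}\Big)^\beta=y\Big(y-\frac{x(2y-1)}y\Big)^\beta\le y^\alpha .$$

Let $\alpha>2$. If $\lambda_j\ge1$, then $h_i\le0$ and the first claim is obvious. Otherwise put $\kappa=1-\lambda_j\in(0,1)$. Then $\alpha y^\beta\ge\kappa$. Since $\alpha\le2^\beta$, we also have $2y\ge\kappa^{1/\beta}\ge\kappa$. Write $1-x=\lambda_j\cdot1+\kappa(1-x/\kappa)$. Convexity of $z_+^\beta$ gives
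$$h_i(x)\le x\big((1-x)^\beta-\lambda_j\big)\le x\kappa\Big(1-\frac x\kappa\Big)_+^\beta\le x\alpha y^\beta\Big(1-\frac x{2y}\Big)^\beta=\alpha x\Big(y-\frac x2\Big)^\beta .$$
By convexity again, the right side is at most $\int_{y-x}^y\alpha z^\beta\,\mathrm dz=y^\alpha-(y-x)^\alpha$.

We turn to the second claim. If $\tau_j>\sigma_j$, then $\omega_j(\tau_j)<0$. So let $\tau_j=\sigma_j$. For $\alpha\le2$ we have $\omega_j(\frac12)\le2^{-\beta}\le\tau_i^\beta$. For $\alpha>2$ we have $\sigma_j^\beta\le1/\alpha$ and $\sigma_j\le\alpha$, whence
$$\omega_j(\sigma_j)=\sigma_j^\beta-\frac{\lambda_j}{\sigma_j}\le\frac{1-\lambda_j}{\alpha}\le\tau_i^\beta. \ \ \square$$

\begin{lemma}\label{middle}
If $x\in(0,1)$ satisfies $x<\tau_0$ and $1-x<\tau_1$, then $L_0(x)+L_1(1-x)\le0$.
\end{lemma}

\noindent\textit{Proof}: We have to show that
\begin{equation}\label{mid}
c_0+c_1\le\frac{\lambda_0}{2x}+\frac{\lambda_1}{2(1-x)}=\frac{\ell(x)}{2x(1-x)}.
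\end{equation}
Let $\alpha\le2$. Since $\tau_0+\tau_1>1$, we may assume by symmetry that $\tau_1>\frac12$. Then $c_1=0$ and
$$\frac{\lambda_1}{2(1-x)}\ge\frac{\lambda_1}{2\tau_1}=\tau_1^\beta\ge2^{-\beta}\ge c_0 .$$

Let $\alpha>2$, and put $m=2/(3\alpha+4)$. We will show that $2m$ lies between the two sides of \eqref{mid}. For $b=2/(\alpha+2)<\frac12$, Lemma \ref{elem} (ii) gives
$$D(b)=\frac2{\alpha+2}\Big(1+\frac1\alpha\Big)^{-\alpha}\ge m .$$
Recall that $\ell(p)\ge\max\{D(p),D(1-p)\}$. Since $\ell$ is affine, we get $\ell\ge m$ on $[b,1-b]$, and so $\ell(p)/(pq)\ge4m$ there. For $p<b$, Lemma \ref{elem} (iii) gives
$$\frac{\ell(p)}{pq}\ge\frac{D(b)}{b(1-b)}\ge4m,$$
and the case $p>1-b$ is symmetric. Hence the right side of \eqref{mid} is at least $2m$. We have also obtained $S:=\lambda_0+\lambda_1=2\ell(\frac12)\ge2m$.

If $c_i>0$, then $\tau_i=\sigma_i\le\alpha^{-1/\beta}\le\alpha/(\alpha+2)$ by Lemma \ref{elem} (i). Consequently,
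$$\alpha c_i=1-\lambda_j-\frac{\alpha\lambda_i}{2\sigma_i}\le1-S-\frac{\alpha\lambda_i}2 .$$
If exactly one of $c_0,c_1$ is positive, this yields $\alpha(c_0+c_1)\le1-2m=\frac32\alpha m$. If both are positive, it yields
$$\alpha(c_0+c_1)\le2-\Big(2+\frac\alpha2\Big)S\le2-(4+\alpha)m=2\alpha m .$$
In all cases $c_0+c_1\le2m$. \ \ $\square$

\begin{prop}\label{large}
If $\alpha\ge1$, then $M_\alpha\le\ell$ for every admissible pair.
\end{prop}

\noindent\textit{Proof}: We apply Lemma \ref{dual} to the functions
$$w_i(y)=\begin{cases}\omega_i(y)&\text{if } y\ge\tau_i,\\ L_i(y)&\text{if } y<\tau_i\text{ and } 1-y<\tau_j,\\ \min\{L_i(y),\,-\omega_j(1-y)\}&\text{if } y<\tau_i\text{ and } 1-y\ge\tau_j,\end{cases}$$
which are bounded from above on $(0,1)$.

\smallskip\noindent\emph{Step 1: condition \eqref{A}.} If both inequalities $x\ge\tau_0$ and $1-x\ge\tau_1$ hold, then \eqref{A} follows from \eqref{adm2}. If exactly one holds, it follows from the third line of the definition. If neither holds, it is Lemma \ref{middle}.

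\smallskip\noindent\emph{Step 2: two bounds on $\eta_i$.} We have $yw_i(y)\ge-\lambda_i/2$ for all $y$, because $\tau_i^\alpha\ge\lambda_i/2$, $c_i\ge0$ and $h_i\le\lambda_i/2$. By Step 1, $\eta_i(x)\le-xw_i(x)$ for $x>0$. Hence
\begin{equation}\label{eta1}
\eta_i(x)\le\lambda_i/2\qquad\text{for } 0\le x<1.
\end{equation}
We also claim that
\begin{equation}\label{eta2}
(y-x)^\alpha+\eta_i(x)\le y^\alpha\qquad\text{for } y\ge\tau_i,\ \ 0\le x\le y,\ \ x<1.
\end{equation}
If $x=0$ or $1-x\ge\tau_j$, then $\eta_i(x)=h_i(x)$, and this is the first part of Lemma \ref{far}. Otherwise its second part gives
$$\eta_i(x)\le xL_j(1-x)\le x\,\omega_j(\tau_j)\le xy^\beta,$$
and we add the inequality $(y-x)^\alpha\le(y-x)y^\beta$.

\smallskip\noindent\emph{Step 3: condition \eqref{B}.} For $y\ge\tau_i$ this is \eqref{eta2}. Let $x\le y<\tau_i$, and compare the convex function
$$z\mapsto(z-x)_+^\alpha+\eta_i(x)-\lambda_i$$
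with the affine function $z\mapsto c_iz-\lambda_i/2$. The first does not exceed the second at $z=0$, by \eqref{eta1}, nor at $z=\tau_i$, by \eqref{eta2}. The same is then true at $z=y$, that is,
$$(y-x)^\alpha+\eta_i(x)-\lambda_i\le yL_i(y).$$
Suppose in addition that $1-y\ge\tau_j$. Then $1-x\ge\tau_j$, so $\eta_i(x)=h_i(x)$. By \eqref{adm}, the left side is then also at most $-h_i(y)=-y\,\omega_j(1-y)$. This proves \eqref{B}. \ \ $\square$

\medskip\noindent\textit{Proof of Theorem \ref{reduction}}: Let $N=\cav\max\{T(\cdot),T(1-\cdot)\}$. The function $M_\alpha$ is concave and dominates the values of three-atom models, so $M_\alpha\ge N\ge0$. In particular, both functions vanish at $0$ and $1$. For $p\in(0,1)$, take a supporting line of $N$ at $p$ and raise it by $\varepsilon>0$. Its values at $0$ and $1$ form an admissible pair. Propositions \ref{small} and \ref{large} give $M_\alpha(p)\le N(p)+\varepsilon$, and we let $\varepsilon\to0$. \ \ $\square$

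\section{Solution of the three-atom problem}

We now compute the majorant in Theorem \ref{reduction}. We keep the notation \eqref{coord} and work in the region $u>v\ge0$, that is, $0<s<t\le1$. Put
$$d=t-s,\qquad\delta=d/t,\qquad k(z)=\alpha z^{\alpha+1}-(\alpha-1)z^\alpha .$$
Differentiation gives
\begin{equation}\label{grad}
\Phi_u=k(s)+\alpha d^{\alpha-1}s^2,\qquad\Phi_v=k(t)-\alpha d^{\alpha-1}t^2 .
\end{equation}
Let $(u,v)$ move along a line at constant speed, and let $\xi,\zeta$ be the derivatives of $s,t$. Every pair $(\xi,\zeta)$ arises in this way, and the second derivatives of $s,t$ are $2\xi^2/s$ and $2\zeta^2/t$. Since $\Phi=s^{\alpha-1}-s^\alpha+t^{\alpha-1}-t^\alpha+d^\alpha$, the second derivative of $\Phi$ along the line is $\alpha H(\xi,\zeta)$, where
\begin{equation}\label{hess}
H(\xi,\zeta)=K_0(\zeta-\xi)^2-K_1\xi^2-K_2\zeta^2,\qquad K_0=(\alpha-1)d^{\alpha-2},
\end{equation}
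$$K_1=s^{\alpha-3}\big((\alpha+1)s-\alpha+1\big)+\frac{2d^{\alpha-1}}s,\qquad K_2=t^{\alpha-3}\big((\alpha+1)t-\alpha+1\big)-\frac{2d^{\alpha-1}}t .$$
We will also need
\begin{equation}\label{F2}
F''(p)=\alpha\big[\beta(pq^{\beta-1}+qp^{\beta-1})-2(p^\beta+q^\beta)\big].
\end{equation}

\subsection{Concavity: $\alpha<1$}

\begin{lemma}\label{conc}
If $0<\alpha<1$, then $\Phi$ is concave on $\{u\ge v\ge0\}$.
\end{lemma}

\noindent\textit{Proof}: By continuity, it suffices to prove that $H\le0$ when $u>v$. Put $\varepsilon=1-\alpha$. We have $K_1\ge2d^{-\varepsilon}/s$. Since $t\le1$, we also have $K_2\ge2t^{\alpha-2}-2d^{-\varepsilon}/t$. Therefore
$$t\,d^{\varepsilon}H(\xi,\zeta)\le2(1-\delta^\varepsilon)\zeta^2-W,\qquad\text{where}\quad W=\frac\varepsilon\delta(\zeta-\xi)^2+\frac2{1-\delta}\,\xi^2 .$$
The Cauchy--Schwarz inequality gives $\zeta^2\le\big(\frac\delta\varepsilon+\frac{1-\delta}2\big)W$. So it is enough to verify that
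$$(1-\delta^\varepsilon)\Big(1+\frac{2-\varepsilon}{\varepsilon}\,\delta\Big)\le1,\qquad\text{or equivalently}\qquad\delta^\alpha-\delta\le\frac{1-\alpha}{1+\alpha}.$$
The maximum of $\delta^\alpha-\delta$ over $[0,1]$ is $(1-\alpha)\alpha^{\alpha/(1-\alpha)}$. The claim thus follows from the weighted AM--GM inequality
$$\alpha^\alpha(1+\alpha)^{1-\alpha}\le\alpha^2+(1-\alpha)(1+\alpha)=1. \ \ \square$$

\noindent\textit{Proof of Theorem \ref{main} (a)}: By Lemma \ref{conc}, the expression in \eqref{T} is concave in $\theta$, and
$$\psi(z)=\max\{\Phi(u,v):\ u\ge v\ge0,\ u+v=z\}$$
is concave in $z$. Hence $T(p)=p\,\psi(q/p)$ is concave as well.

For $0<p<1$, the maximum in \eqref{TPhi} is attained at $v=0$ if and only if $\Phi_u\ge\Phi_v$ at that point. There $s=p$ and $t=1$. By \eqref{grad}, we conclude that $T(p)=F(p)$ if and only if
$$J(p):=\alpha q^{\alpha-1}(1+p^2)+\alpha p^{\alpha+1}+(1-\alpha)p^\alpha\ge1 .$$
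The function $J$ is strictly increasing, with $J(0)=\alpha<1$ and $J(\frac12)=2^{-\alpha}(1+2\alpha)>1$. So $p_\alpha$ is well defined, and the condition reads $p\ge p_\alpha$.

It follows that $T'(\frac12)=F'(\frac12)=0$, and that $T(q)=F(q)=F(p)\le T(p)$ for $p\le\frac12$. Thus $\max\{T(p),T(q)\}=T(\min\{p,q\})$, and this function is already concave. By Theorem \ref{reduction} it equals $M_\alpha(p)$. It is attained by a single three-atom model. \ \ $\square$

\subsection{Monotonicity: $1\le\alpha\le2$}

\begin{lemma}\label{mono}
If $1\le\alpha\le2$, then $T=F$.
\end{lemma}

\noindent\textit{Proof}: Put $r=s/t$. Using $t\le1$ and then $1-r^\alpha\le\alpha(1-r)$, we get
$$\frac{k(t)-k(s)}{t^{\alpha+1}}\le\alpha(1-r^{\alpha+1})-(\alpha-1)(1-r^\alpha)=1-r^\alpha+\alpha r^\alpha(1-r)\le\alpha(1-r)(1+r^\alpha).$$
H\"older's inequality gives $1+r^\alpha\le(1+r)^{2-\alpha}(1+r^2)^{\alpha-1}$, so
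$$(1-r)(1+r^\alpha)\le(1-r)^{\alpha-1}(1-r^2)^{2-\alpha}(1+r^2)^{\alpha-1}\le(1-r)^{\alpha-1}(1+r^2).$$
Hence $k(t)-k(s)\le\alpha d^{\alpha-1}(s^2+t^2)$, which by \eqref{grad} means that $\Phi_u\ge\Phi_v$. The maximum in \eqref{TPhi} is therefore attained at $v=0$. \ \ $\square$

\medskip\noindent\textit{Proof of Theorem \ref{main} (b)}: By Theorem \ref{reduction} and Lemma \ref{mono}, $M_\alpha=\cav F$. For $\alpha=1$ and $\alpha=2$ the function $F$ equals $2pq$ and $pq$, so it is concave.

Let $1<\alpha<2$ and $\rho=p/q\in(0,1]$. By \eqref{F2}, $F''(p)$ has the sign of $\beta(\rho+\rho^{\beta-1})-2(1+\rho^\beta)$. The derivative of this expression is
$$\beta+\beta(\beta-1)\rho^{\beta-2}-2\beta\rho^{\beta-1}<0,$$
so it decreases from $+\infty$ to $2\beta-4<0$. Thus $F$ is first strictly convex and then concave on $[0,\frac12]$. Furthermore,
$$pF'(p)-F(p)=p^\alpha\big[\alpha q(1-\rho^{2-\alpha})-1\big],$$
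and the bracket decreases strictly from $\alpha-1$ to $-1$. So $p_\alpha$ is well defined, and $F(p)/p$ increases strictly on $(0,p_\alpha]$. Since $F(0)=0$, we have $pF'>F$ wherever $p>0$ lies in the convex part. Hence $p_\alpha$ lies in the concave part.

The function in (b), extended symmetrically to $[0,1]$, is therefore concave and majorises $F$. It consists of an arc of $F$ and two chords, so it equals $\cav F$. For $p<p_\alpha$ it is attained by mixing the model with $v=0$ and prior $p_\alpha$ with the trivial model in which $A=\emptyset$. \ \ $\square$

\subsection{No asymmetric maxima: $\alpha>2$}

\begin{lemma}\label{bdry}
Let $\alpha>2$ and $\mu>0$. The function $Q=\Phi(u,v)-\mu(u+v)$ attains its maximum over $\{u\ge v\ge0\}$, and every maximiser satisfies $u=v$ or $v=0$.
\end{lemma}

\noindent\textit{Proof}: The function $\Phi$ is continuous and bounded, so the maximum is attained. Suppose that it is attained at a point with $u>v>0$, that is, $0<s<t<1$.

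\smallskip\noindent\emph{Case $2<\alpha\le3$.} We move along the curve $\vartheta\mapsto(se^{-\vartheta},te^{\vartheta})$, on which $st$ is constant. For a function $f$ on this curve, put $\mathcal Lf=(t-s)f''-(t+s)f'$, with derivatives taken at $\vartheta=0$. At a maximum we must have $\mathcal LQ\le0$. Now
$$Q=d^\alpha-(t^\alpha+s^\alpha)+(t^\beta+s^\beta)-\mu\,\frac{t+s}{st}+2\mu .$$
Write $t=\nu(1+z)$ and $s=\nu(1-z)$, with $\nu,z\in(0,1)$. Since $(t-s)'=t+s$ and $(t+s)'=t-s$, we find that $\mathcal L(t+s)=0$ and
$$\mathcal L(d^\alpha)=2\nu^{\alpha+1}\cdot\alpha2^\alpha z^{\beta}(\alpha-2+z^2),\qquad\mathcal L(t^a+s^a)=2\nu^{a+1}\cdot aR_a(z),$$
where
$$R_a(z)=az\big((1+z)^a+(1-z)^a\big)-\big((1+z)^a-(1-z)^a\big).$$
We have $R_a(0)=0$ and $R_a'(z)=a(a+1)z\big((1+z)^{a-1}-(1-z)^{a-1}\big)$. The derivative of $(1+z)^b-(1-z)^b$ is $b\big((1+z)^{b-1}+(1-z)^{b-1}\big)$. By Jensen's inequality, this is at most $2b$ for $b\in[1,2]$ and at least $2b$ for $b\in(0,1]$. Integrating twice, we obtain
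$$R_\alpha(z)\le\tfrac23\alpha\beta(\alpha+1)z^3,\qquad R_\beta(z)\ge\tfrac23\alpha\beta(\alpha-2)z^3\ge0 .$$
Also, the AM--GM inequality and $\beta+2/\beta\le3$ give
$$z^\beta(\alpha-2+z^2)\ge\beta z^{\beta+2/\beta}\ge\beta z^3 .$$
Since $\nu^{\alpha}\ge\nu^{\alpha+1}$, these bounds combine to
$$\frac{\mathcal LQ}{2\nu^{\alpha+1}}\ge\alpha\beta z^3\Big[2^\alpha-\tfrac23\alpha(\alpha+1)+\tfrac23(\alpha-1)(\alpha-2)\Big]=\alpha\beta z^3\Big[2^\alpha-\frac{8\alpha-4}3\Big].$$
The last bracket is convex in $\alpha$, vanishes at $\alpha=2$, and has derivative $4\log2-\frac83>0$ there. So $\mathcal LQ>0$, a contradiction. \ \ $\triangle$

\smallskip\noindent\emph{Case $\alpha>3$.} At the maximiser we have $\Phi_u=\Phi_v=\mu$ and $H\le0$. From $\Phi_v>0$ and $k(t)\le t^{\alpha+1}$ we get $\alpha\delta^{\beta}<1$. Lemma \ref{elem} (i) then gives $\delta<\alpha/(\alpha+2)$, that is,
\begin{equation}\label{ds}
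2d/s<\alpha .
\end{equation}

Next we show that $(\alpha+1)s\le\alpha-1$. If not, then $s>\frac12>d$, and for $z\in[s,t]$
$$k'(z)=\alpha z^{\alpha-1}\big((\alpha+1)z-\alpha+1\big)>4\alpha d^{\alpha-3}z^2(z-s).$$
Integration yields
$$k(t)-k(s)>\alpha d^{\alpha-1}\big(2s^2+\tfrac83sd+d^2\big)\ge\alpha d^{\alpha-1}(s^2+t^2),$$
which contradicts $\Phi_u=\Phi_v$.

Consequently $K_1\le2d^{\alpha-1}/s$. By \eqref{ds}, this gives $K_1<\alpha d^{\alpha-2}\le\frac32K_0$. On the other hand, $H(1,0)\le0$ means that $K_0\le K_1$. Hence $2d/s\ge\alpha-1$, that is, $\delta\ge\frac{\alpha-1}{\alpha+1}$. By Lemma \ref{elem} (i) with $a=\alpha-1$,
$$K_0=t^{\alpha-2}(\alpha-1)\delta^{\alpha-2}\ge t^{\alpha-2}.$$
Since $(\alpha+1)t-\alpha+1\le2t$, we get $K_2\le2t^{\alpha-2}\le2K_0$. Therefore $H(1,-1)=4K_0-K_1-K_2>0$, a contradiction. \ \ $\triangle$ \ $\square$

\begin{coro}\label{FD}
For $\alpha>2$ we have $M_\alpha=\cav\max\{F,\bar D\}$, where $\bar D(p)=D(\min\{p,q,p_*\})$.
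\end{coro}

\noindent\textit{Proof}: Let $\ell(p)=\lambda_1p+\lambda_0q$, with $\lambda_0,\lambda_1>0$, majorise $F$, $D$ and $D(1-\cdot)$. Then $\Phi(u,v)-\lambda_j(u+v)\le\lambda_i$ whenever $v=0$ or $u=v$. By Lemma \ref{bdry} this holds for all $u,v\ge0$, so the pair is admissible and $M_\alpha\le\ell$. Using supporting lines as in the proof of Theorem \ref{reduction}, we get
$$M_\alpha=\cav\max\{F,\,D,\,D(1-\cdot)\}.$$
Next,
$$D'(p)=\Big(\frac{2q}{1+q}\Big)^\alpha\Big(1-\frac{\alpha p}{q(1+q)}\Big).$$
Both factors are strictly decreasing in $p$, and the second vanishes at $p_*<\frac12$. So $D$ is increasing and strictly concave on $[0,p_*]$, and decreasing on $[p_*,1]$. By Lemma \ref{elem} (iii), $D(q)\le D(p)$ for $p\le\frac12$. It follows that $\cav\max\{D,D(1-\cdot)\}=\bar D$. \ \ $\square$

\begin{lemma}\label{cross}
Let $\alpha>2$. Then $F(p)<D(p)$ for all small $p>0$. The difference $F-D$ has at most one zero in $(0,1)$, and $F'>D'$ at such a zero. If $\alpha<3$, then $F$ is strictly concave.
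\end{lemma}

\noindent\textit{Proof}: With $\rho=p/q$,
$$\frac{F(p)}{D(p)}=\Big(\frac{2+\rho}{2+2\rho}\Big)^\alpha(1+\rho^\beta).$$
This ratio tends to $1$ as $\rho\to0$. Its derivative in $\rho$ has the sign of
$$2\beta\rho^{\beta-1}+(2\beta-1)\rho^\beta+\beta\rho^{\beta+1}-\alpha,$$
which increases strictly from $-\alpha$. This proves the claims about $F-D$. The last claim follows from \eqref{F2} and the rearrangement inequality $pq^{\beta-1}+qp^{\beta-1}\le p^\beta+q^\beta$. \ \ $\square$

\medskip\noindent\textit{Proof of Theorem \ref{main} (c) and (d)}: For $\alpha\ge2$, the quantity
$$2^\alpha D(p_*)=\max_p\ p\Big(\frac{4q}{1+q}\Big)^\alpha$$
is continuous in $\alpha$. It is strictly increasing, because the base exceeds $1$ at the maximiser. For $\alpha=2$ it is less than $1$, as then $D(p)<pq$ on $(0,1)$. For $\alpha\ge3$ it is at least $2^\alpha D(\frac12)=\frac12(\frac43)^\alpha>1$. So $\alpha_0\in(2,3)$ is well defined, and for $\alpha>2$ we have $D(p_*)\ge2^{-\alpha}=F(\frac12)$ exactly when $\alpha\ge\alpha_0$.

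\smallskip\noindent\emph{Part (d).} If $\alpha\ge3$, then $F(\frac12)<D(\frac12)$, so $F\le D$ on $[0,\frac12]$ by Lemma \ref{cross}. If $\alpha_0\le\alpha<3$, then $F\le F(\frac12)\le D(p_*)$ everywhere. In particular $F(p_*)\le D(p_*)$, so $F\le D$ on $[0,p_*]$. In both cases $F\le\bar D$, and Corollary \ref{FD} gives $M_\alpha=\bar D$. This value is attained by a daisy if $p\le p_*$, and by a mixture of the daisies with priors $p_*$ and $1-p_*$ otherwise. \ \ $\triangle$

\smallskip\noindent\emph{Part (c).} Now $F$ is strictly concave, and $F-\bar D$ is negative near $0$ and positive at $\frac12$. At each of its zeros in $(0,\frac12)$ we have $F'>\bar D'$. Indeed, this is Lemma \ref{cross} on $(0,p_*]$, while $F'>0=\bar D'$ on $(p_*,\frac12)$. Hence there is exactly one such zero $\bar p$. The function $\max\{F,\bar D\}$ has a convex corner at $\bar p$, so its concave majorant $M_\alpha$ lies strictly above it there.

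Let $(p_1,p_2)$ be the largest interval around $\bar p$ on which $M_\alpha>\max\{F,\bar D\}$. The two functions agree at $0$, and at $\frac12$, where the second is maximal. Thus $0\le p_1<\bar p<p_2\le\frac12$. On $[p_1,p_2]$ the function $M_\alpha$ coincides with a line $\ell$, which majorises $F$ and $\bar D$ on $[0,1]$. The slope of $\ell$ is positive, because
$$\ell(p_1)=\bar D(p_1)\le\bar D(\bar p)=F(\bar p)<F(p_2)=\ell(p_2).$$
If $p_1=0$, the slope would be $F(p_2)/p_2<1=D'(0)$, contradicting $\ell\ge D$. So $\ell$ is tangent to $\bar D$ at $p_1>0$ and to $F$ at $p_2$. Positivity of the slope gives $p_1<p_*$ and $p_2<\frac12$.

The function in (c), extended symmetrically, is then concave and lies between $\max\{F,\bar D\}$ and $M_\alpha$. Hence it equals $M_\alpha$. On $[p_1,p_2]$ it is attained by mixing the daisy with prior $p_1$ and the model with $v=0$ and prior $p_2$. Elsewhere a single model suffices.

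Finally, let $(p_1',p_2')$ be any pair satisfying the conditions in (c). The corresponding common tangent majorises the concave functions $F$ and $\bar D$, and hence $M_\alpha$. So $M_\alpha$ is affine on $[p_1',p_2']$ and equals $\max\{F,\bar D\}$ at both ends. Since $M_\alpha$ is strictly concave on $[0,p_1]$ and on $[p_2,\frac12]$, this forces $(p_1',p_2')=(p_1,p_2)$. \ \ $\triangle$ \ $\square$

\medskip\noindent We close with a refinement of the limit $2/e$ from \cite{CO}. It follows from part (d) and the fact that $\alpha p_*\to2$.

\begin{coro}
For every $c>0$,
$$\lim_{\alpha\to\infty}\alpha\,M_\alpha\Big(\frac c\alpha\Big)=\begin{cases}c\,e^{-c/2}&\text{if } c\le2,\\ 2/e&\text{if } c\ge2.\end{cases}$$
\end{coro}

\end{document}
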